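# A Short Proof of Quadratic Convergence for a Potential-Reduction Method on Degenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Tütüncü's theorem on the primal-dual Iri-Imai method. For a linear program in $n$ variables with a strictly feasible primal-dual starting point, and a potential parameter $\rho>2n+1$, the iterates converge Q-quadratically to the analytic center of a face of the optimal set whenever the step sizes obey his conditions. Nondegeneracy is not assumed. One test vector in the Newton equation replaces the asymptotic expansion of projection matrices, and one scalar recurrence both identifies the limit and bounds the distance to it. For $\rho\ge 4n+2$ we also recover the polynomial iteration bound and give an explicit rule that meets all of the step-size conditions.

## 1 Introduction

This article concerns the local convergence of a potential-reduction method for the linear program

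$$(LP)\qquad \min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{1}$$

with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

Predictor-corrector methods, which stay near the central path, converge quadratically even when (1) is degenerate [5, 13]. Tütüncü [11] showed that the same rate is attainable with no neighborhood of the path. His algorithm takes damped Newton steps on the exponential of the Tanabe-Todd-Ye potential function [7, 8]. The algorithm is easy to state, but its analysis is long. How much of that analysis does the theorem require?

Several papers precede [11]. Iri and Imai [4] introduced the primal method. Iri [3] proved it polynomial; see also Sturm and Zhang [6]. Tsuchiya [9] proved its quadratic convergence on degenerate problems under exact line searches. The primal-dual variant was introduced, and analyzed for nondegenerate problems, in [10]. We know of no proof of the degenerate primal-dual theorem other than that of [11]. Our comparisons and statement numbers refer to the December 1998 version of that paper, on which our account of [3] and [9] also relies.

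The proof in [11] splits the primal and the dual indices into four classes each, expands two projection matrices block by block, and estimates four scalars in a closed formula for the direction. It then identifies the limit by a summability argument. The rate is obtained separately for vertices and for larger faces, the latter through an auxiliary nonlinear system. We replace these steps by two arguments.

* Testing the Newton equation against a single vector shows that all vanishing variables decrease at nearly the same relative rate (Lemma 4.2). No basis is chosen and no matrix is expanded.
* The barrier function of the limiting face, measured from its minimum, satisfies $D_{k+1}\ge(1+\gamma)D_k-C\delta_k^2$, where $\delta_k$ is the size of the vanishing variables. Since $D_k$ is bounded, this forces $D_k=\mathcal O(\delta_k^2)$. That gives the limit and the error bound together, for faces of every dimension (Theorem 4.1).

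Some ingredients are borrowed. The choice of an accumulation point with the most zeros, and its use in Lemmas 4.1 and 4.3, are Tsuchiya's [9], as adapted in [11]. Both papers monitor the barrier function of the face. The observation that its center repels the iterates is Tütüncü's [11, Lemmas 5.3 and 5.4]. The lower bound on the Newton decrement in Lemma 3.1 follows [3] and [11, Lemma 3.2]. The map $R$ of Section 4.1 is a lifting map, familiar from layered least squares methods [1, 2, 12]. Everything we need is proved below, apart from linear programming duality and elementary facts about convex functions.

Section 2 describes the method, and Section 3 proves the polynomial bound. Section 4 studies the directions and the limit of the iterates. Section 5 proves quadratic convergence and shows that the step-size conditions can be met. Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is a vector of ones of the appropriate length. For a vector $z$, we write $Z$ for the diagonal matrix with diagonal $z$, and $z_J$ for the subvector indexed by $J$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ never depend on the iteration index. In statements about local convergence they may depend on the problem, on $\rho$, and on the sequence under study.

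## 2 The Primal-Dual Iri-Imai Method

The dual of (1) is $\max\{b^Ty : A^Ty+s=c,\ s\ge0\}$. We eliminate $y$ and put $z=(x,s)\in\mathbb R^N$, where $N=2n$. As in [11], a strictly feasible pair $z^0=(x^0,s^0)$ is assumed given. Let

$$L=\operatorname{null}(A)\times\operatorname{range}(A^T),\qquad \mathcal F=\{z\in z^0+L: z\ge0\},\qquad \mathcal F^0=\{z\in\mathcal F:z>0\}.$$

The duality gap is $g(z)=x^Ts$. The optimal set $\Omega=\{z\in\mathcal F:g(z)=0\}$ is nonempty by duality.

Any $z,z'\in z^0+L$ satisfy $(x-x')^T(s-s')=0$, that is,

$$g(z)+g(z')=(s')^Tx+(x')^Ts.$$

Taking $z'=z^0$ shows that the sublevel sets of $g$ in $\mathcal F$ are compact. Taking for $z'$ any $\bar z=(\bar x,\bar s)\in\Omega$ and writing $a=(\bar s,\bar x)$, we get

$$g(z)=a^Tz\ \text{ on } z^0+L,\qquad a\ge0,\qquad a_i=0\ \text{ whenever }\bar z_i>0. \tag{2}$$

The choice of $\bar z$ is arbitrary until Section 4.

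Fix $\rho>N+1$. The potential function and its multiplicative form are

$$\Phi(z)=\rho\ln g(z)-\sum_{i=1}^N\ln z_i,\qquad F(z)=\exp\Phi(z).$$

At a point $z\in\mathcal F^0$, let $p=Za/g(z)$. By (2), $p\ge0$ and $p^Te=1$. For $v\in Z^{-1}L$ with $e+v>0$,

$$\Phi(z+Zv)-\Phi(z)=\rho\ln(1+p^Tv)-\sum_{i=1}^N\ln(1+v_i). \tag{3}$$

Hence the first two derivatives of $v\mapsto F(z+Zv)/F(z)$ at $v=0$, on the subspace $Z^{-1}L$, are

$$\varphi(v)=\rho\,p^Tv-e^Tv,\qquad H(v,v')=v^Tv'-\rho\,(p^Tv)(p^Tv')+\varphi(v)\varphi(v').$$

The search direction of [10, 11] is the Newton direction of $F$ restricted to $z^0+L$. Thus it is $\Delta z=Zu$, where $u\in Z^{-1}L$ solves

$$H(u,v)=-\varphi(v)\qquad\text{for all }v\in Z^{-1}L. \tag{4}$$

It does not depend on $\bar z$. Our first lemma contains the strict convexity of $F$, known from [4, 10], and also bounds the direction.

**Lemma 2.1** *Let $\kappa=1-(N+1)/\rho>0$. Equation (4) has a unique solution $u$. With $\eta=-\varphi(u)=H(u,u)$, we have $0\le\eta\le1/\kappa$ and $\|u\|\le1/(2\kappa)$.*

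**Proof:** By the Cauchy-Schwarz inequality in $\mathbb R^{N+1}$,

$$\rho\,(p^Tv)^2=\frac{(\varphi(v)+e^Tv)^2}{\rho}\le\frac{N+1}{\rho}\left(\varphi(v)^2+\|v\|^2\right).$$

So $H(v,v)\ge\kappa(\|v\|^2+\varphi(v)^2)$, and $H$ is positive definite. Setting $v=u$ gives $\|u\|^2\le\eta/\kappa-\eta^2$, from which both bounds follow. □

We never solve (4). We use it in the following form.

**Lemma 2.2** *Let $\lambda=1+\varphi(u)$ and $d=u-\lambda e$. Then $\lambda$ and $d$ are bounded on $\mathcal F^0$, and*

$$d^Tv=\rho\,(p^Td)(p^Tv)\qquad\text{for all }v\in Z^{-1}L. \tag{5}$$

**Proof:** Boundedness comes from Lemma 2.1. Equation (4) reads

$$u^Tv-\rho(p^Tu)(p^Tv)+\lambda(\rho\,p^Tv-e^Tv)=0,$$

and $p^Tu-\lambda=p^Td$ because $p^Te=1$. □

We now state the algorithm of [11]. Its stopping test is omitted, since we study the infinite sequence.

**Algorithm 1** *Let $\rho>2n+1$ and $z^0\in\mathcal F^0$. For $k=0,1,\dots$:*

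1. *Compute the direction $\Delta z^k$ at $z^k$, and $\alpha^k_{\max}=\sup\{\alpha:z^k+\alpha\Delta z^k\ge0\}$.*
2. *Choose $\alpha_k\in(0,\alpha^k_{\max})$ and set $z^{k+1}=z^k+\alpha_k\Delta z^k$.*

*With $\tau_k=\alpha_k/\alpha^k_{\max}$ (read as $0$ if $\alpha^k_{\max}=\infty$), the step sizes must satisfy*

* **(S1)** $\alpha_k\ge1/5$,
* **(S2)** $\Phi(z^{k+1})-\Phi(z^k)\le-0.04$,
* **(S3)** $1-\tau_k=\Theta(g(z^k))$.

## 3 The Polynomial Bound

We first check that a fixed step size satisfies (S1) and (S2). As in [11], this needs a larger value of $\rho$.

**Lemma 3.1** *Let $\rho\ge4n+2$ and $z\in\mathcal F^0$. Then $\|u\|\le1$, the point $z+\frac15\Delta z$ lies in $\mathcal F^0$, and $\Phi(z+\frac15\Delta z)-\Phi(z)\le-0.06$.*

**Proof:** Here $\kappa\ge1/2$, so $\|u\|\le1$ by Lemma 2.1, and the step is strictly feasible.

Put $r=Z^{-1}\bar z\ge0$ and $v=e-r\in Z^{-1}L$. By (2), $p^Tv=1$. Hence $\varphi(v)=\rho-N+e^Tr>\|r\|$, and

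$$H(v,v)=\|e-r\|^2-\rho+\varphi(v)^2\le\|r\|^2+\varphi(v)^2\le2\varphi(v)^2.$$

The Cauchy-Schwarz inequality for $H$ gives $\varphi(v)^2=H(u,v)^2\le2\eta\,\varphi(v)^2$, so $\eta\ge1/2$.

Now apply to (3) the inequalities $\ln(1+t)\le t$ and, for $|t|\le1/2$, $-\ln(1+t)\le-t+t^2$. They yield

$$\Phi(z+\tfrac15\Delta z)-\Phi(z)\le-\frac{\eta}{5}+\frac{\|u\|^2}{25}\le-0.06.\qquad\square$$

**Theorem 3.1** *Any sequence in $\mathcal F^0$ satisfying (S2) has $g(z^k)\le\varepsilon$ whenever*

$$k\ge25\left(\Phi(z^0)+(\rho-n)\ln(1/\varepsilon)\right).$$

*In particular, $g(z^k)\to0$.*

**Proof:** Since $x_is_i\le g(z)$ for each $i$, we have $(\rho-n)\ln g(z^k)\le\Phi(z^k)\le\Phi(z^0)-0.04k$. □

If $\rho=\mathcal O(n)$ and $\Phi(z^0)=\mathcal O(n\ln(1/\varepsilon))$, this is the $\mathcal O(n\ln(1/\varepsilon))$ iteration bound of [11].

## 4 Asymptotic Analysis of the Directions and Iterates

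### 4.1 Setting and Notation

This section uses only the following hypothesis.

**(A)** *We have $\rho>2n+1$, and the points $z^k\in\mathcal F^0$ satisfy $z^{k+1}=z^k+\alpha_k\Delta z^k$, with $\alpha_k\ge\underline\alpha$ for some constant $\underline\alpha>0$ and with $g(z^k)\to0$.*

By Theorem 3.1, conditions (S1) and (S2) imply (A).

Under (A) the sequence is bounded, and its accumulation points lie in $\Omega$. From now on, $\bar z$ is an accumulation point with the largest number of zero components. Define

$$J=\{i:\bar z_i=0\},\qquad B=\{i:\bar z_i>0\},\qquad\delta_k=\|z^k_J\|>0.$$

By (2), we have $a_B=0$. Thus $p_B=0$ at every iterate, and $g(z^k)\le\|a\|\delta_k$.

Let $L_J=\{h_J:h\in L\}$. Fix a linear map $R:L_J\to L$ such that $(R\zeta)_J=\zeta$ for all $\zeta\in L_J$. Note that both $\Delta z^k_J$ and $z^k_J=(z^k-\bar z)_J$ belong to $L_J$.

**Lemma 4.1** *Under (A), there is $\omega>0$ such that $z_B^k\ge\omega e$ whenever $\delta_k\le\omega$.*

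**Proof:** Otherwise both $\delta_k$ and $\min_{i\in B}z_i^k$ tend to zero along a subsequence. An accumulation point of that subsequence has more zeros than $\bar z$. □

### 4.2 Estimation of the Vanishing Components

We drop the index $k$ from $z$, $u$, $\lambda$, $d$ and $p$ when no confusion can arise.

**Lemma 4.2** *Under (A), at all iterates with $\delta_k$ sufficiently small,*

$$u_J=\lambda e+\mathcal O(\delta_k)\qquad\text{and}\qquad\lambda\le-1/\rho.$$

**Proof:** Assume $\delta_k\le\omega$. Put

$$\sigma=p^Td=p_J^Td_J,\qquad\theta=\sigma+e^Td_J/\rho.$$

Both numbers are $\mathcal O(\|d_J\|)$. The vector $Z_J(d_J-\theta e)=\Delta z_J-(\lambda+\theta)z_J$ lies in $L_J$, so we may define

$$v=Z^{-1}R\big(Z_J(d_J-\theta e)\big)\in Z^{-1}L.$$

Then $v_J=d_J-\theta e$. Moreover $\|v_B\|=\mathcal O(\delta_k\|d_J\|)$, because $R$ is fixed and $z_B\ge\omega e$. Since $p^Tv=\sigma-\theta=-e^Td_J/\rho$, equation (5) becomes

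$$\|d_J\|^2-\theta\,e^Td_J+d_B^Tv_B=-\sigma\,e^Td_J.$$

Substituting for $\theta$ and recalling that $d$ is bounded, we obtain

$$\Big(1-\frac N\rho\Big)\|d_J\|^2\le\|d_J\|^2-\frac{(e^Td_J)^2}{\rho}=-d_B^Tv_B=\mathcal O(\delta_k\|d_J\|).$$

Hence $d_J=\mathcal O(\delta_k)$, which is the first claim. In particular, $\sigma=\mathcal O(\delta_k)$.

Let $\Pi$ be the orthogonal projection onto $Z^{-1}L$. By (5), $u=\lambda\Pi e+\rho\sigma\Pi p$, so $e^Tu=\lambda\|\Pi e\|^2+\mathcal O(\delta_k)$. Inserting this in $\lambda-1=\varphi(u)=\rho(\lambda+\sigma)-e^Tu$ gives

$$\lambda\,\big(\rho-1-\|\Pi e\|^2\big)=-1+\mathcal O(\delta_k).$$

As $\|\Pi e\|^2\le N$, the factor in parentheses lies in $(0,\rho-1]$. Therefore $\lambda\le-1/\rho$ when $\delta_k$ is small. □

**Lemma 4.3** *Under (A), for all large $k$,*

$$\alpha_k<\alpha^k_{\max}\le2\rho\qquad\text{and}\qquad\delta_{k+1}\le\Big(1-\frac{\underline\alpha}{2\rho}\Big)\delta_k.$$

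*Consequently $\delta_k\to0$ at least geometrically, and the conclusions of Lemmas 4.1 and 4.2 hold for all large $k$.*

**Proof:** By Lemma 4.2 there is $\bar\delta>0$ such that $\delta_k\le\bar\delta$ implies $u_J\le-e/(2\rho)$. For such $k$ both inequalities hold, and so $\delta_{k+1}\le\bar\delta$ as well. Some $k$ has $\delta_k\le\bar\delta$, since $\bar z$ is an accumulation point. Induction finishes the proof. □

### 4.3 The Limit Point

Let $\mathcal G=\{z\in\mathcal F:z_J=0\}$. Since $a_B=0$, this is a face of $\Omega$, and hence is bounded. With $T=\{h\in L:h_J=0\}$, its relative interior is

$$\mathcal G^0=\{w\in\bar z+T:w_B>0\}.$$

The *analytic center* $z^*$ of $\mathcal G$ is the unique minimizer on $\mathcal G^0$ of

$$f(w)=-\sum_{i\in B}\ln w_i.$$

We take gradients and Hessians of $f$ within $T$. Thus, for $h,\xi\in T$,

$$\xi^T\nabla f(w)=-\sum_{i\in B}\frac{\xi_i}{w_i},\qquad\xi^T\nabla^2f(w)h=\sum_{i\in B}\frac{\xi_ih_i}{w_i^2}.$$

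Because $\mathcal G$ is bounded, $\nabla^2f\succeq\mu I$ on $\mathcal G^0$ for some $\mu>0$. The usual inequalities for a strongly convex function give

$$\frac\mu2\|w-z^*\|^2\le f(w)-f(z^*)\le\frac1{2\mu}\|\nabla f(w)\|^2\qquad(w\in\mathcal G^0). \tag{6}$$

The case $T=\{0\}$, in which $\mathcal G$ is a vertex, is allowed throughout.

**Theorem 4.1** *Under (A), $\|z^k-z^*\|=\Theta(\delta_k)$. In particular, the iterates converge to the analytic center of the face $\mathcal G$.*

**Proof:** Since $z_J^*=0$, we have $\|z^k-z^*\|\ge\delta_k$. For the upper bound, let $k$ be large. Move the iterate and its direction onto the face by setting

$$w^k=z^k-Rz^k_J\in\bar z+T,\qquad h^k=\Delta z^k-R\,\Delta z_J^k\in T.$$

Linearity of $R$ gives $w^{k+1}=w^k+\alpha_kh^k$. Since $\Delta z_J=Z_Ju_J$ and $u$ is bounded,

$$w^k=z^k+\mathcal O(\delta_k),\qquad h^k=\Delta z^k+\mathcal O(\delta_k). \tag{7}$$

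In particular $w_B^k\ge\frac\omega2e$. So $w^k\in\mathcal G^0$, the numbers $D_k=f(w^k)-f(z^*)$ are bounded, and

$$\mu I\preceq\nabla^2f(w^k)\preceq4\omega^{-2}I.$$

For $\xi\in T$, apply (5) to $v=Z^{-1}\xi$. Here $p^Tv=0$, so

$$\sum_{i\in B}\Big(\frac{\Delta z_i}{z_i^2}-\frac{\lambda}{z_i}\Big)\xi_i=0.$$

The numerators are bounded and the denominators are bounded away from zero. By (7), replacing $z,\Delta z$ by $w^k,h^k$ therefore changes the sum by $\mathcal O(\delta_k)\|\xi\|$. As $\lambda$ is negative, this says that

$$\nabla^2f(w^k)\,h^k=|\lambda|\,\nabla f(w^k)+\mathcal O(\delta_k).$$

Up to the error term, then, $h^k$ is a reversed Newton direction for $f$. Using $|\lambda|\ge1/\rho$ and the bounds on the Hessian, we find constants $C_1,C_2>0$ with

$$\nabla f(w^k)^Th^k\ \ge\ \frac{\omega^2}{4\rho}\|\nabla f(w^k)\|^2-C_1\delta_k\|\nabla f(w^k)\|\ \ge\ \frac{\omega^2}{8\rho}\|\nabla f(w^k)\|^2-C_2\delta_k^2.$$

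By convexity, $D_{k+1}\ge D_k+\alpha_k\nabla f(w^k)^Th^k$. Together with (6) and $\underline\alpha\le\alpha_k\le2\rho$, this gives constants $\gamma,C_3>0$ such that, for all large $k$,

$$D_{k+1}\ge(1+\gamma)D_k-C_3\delta_k^2. \tag{8}$$

Put $E_k=D_k-(C_3/\gamma)\delta_k^2$. Since $\delta_{k+1}\le\delta_k$, inequality (8) implies $E_{k+1}\ge(1+\gamma)E_k$. But $E_k$ is bounded above, so $E_k\le0$ for all large $k$. Thus $D_k=\mathcal O(\delta_k^2)$, and (6) and (7) give $\|z^k-z^*\|=\mathcal O(\delta_k)$. □

## 5 The Rate of Convergence

Theorem 4.1 reduces the rate of $z^k$ to that of $\delta_k$. It also shows that the variables in $B$ eventually play no part in the ratio test, which is the point of the next proof.

**Lemma 5.1** *Under (A), there is $C>0$ with the following property. For all large $k$ and all $t\in(0,1)$, the point $z^+=z^k+(1-t)\alpha^k_{\max}\Delta z^k$ satisfies*

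$$z^+\ge t\,z^k\qquad\text{and}\qquad z_J^+\le(t+C\delta_k)\,z_J^k. \tag{9}$$

**Proof:** By Theorem 4.1 and Lemma 4.3, $\underline\alpha\|\Delta z^k\|\le\|z^{k+1}-z^k\|=\mathcal O(\delta_k)$. Since $z_B^k\ge\omega e$, it follows that $u_B=\mathcal O(\delta_k)$. Lemma 4.2 now gives

$$1/\alpha^k_{\max}=\max_i(-u_i)=|\lambda|+\mathcal O(\delta_k),\qquad|\lambda|\ge1/\rho.$$

Hence $1+\alpha^k_{\max}u_i$, which is nonnegative for every $i$, is $\mathcal O(\delta_k)$ for $i\in J$. Finally,

$$z_i^+/z_i^k=t+(1-t)(1+\alpha^k_{\max}u_i).\qquad\square$$

The main theorem follows. Its last sentence is the content of Theorems 4.3 and 5.1 of [11].

**Theorem 5.1** *Under (A), the iterates converge to the analytic center $z^*$ of a face of $\Omega$, and*

$$\|z^{k+1}-z^*\|=\mathcal O(\|z^k-z^*\|^2)\quad\text{if and only if}\quad1-\tau_k=\mathcal O(\|z^k-z^*\|).$$

*In particular, for every $\rho>2n+1$ and $z^0\in\mathcal F^0$, every sequence generated by Algorithm 1 converges Q-quadratically to the analytic center of a face of $\Omega$.*

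**Proof:** For large $k$, Lemma 5.1 with $t=1-\tau_k$ gives

$$(1-\tau_k)\,\delta_k\le\delta_{k+1}\le(1-\tau_k+C\delta_k)\,\delta_k.$$

So $\delta_{k+1}=\mathcal O(\delta_k^2)$ if and only if $1-\tau_k=\mathcal O(\delta_k)$. Theorem 4.1 turns this into the stated equivalence.

For Algorithm 1, conditions (S1) and (S2) imply (A). Condition (S3) and the bound $g(z^k)\le\|a\|\delta_k$ imply $1-\tau_k=\mathcal O(\delta_k)$. □

It remains to see that such long steps are compatible with potential reduction. Since $g(z)=a_J^Tz_J$ with $a\ge0$, the inequalities (9) yield

$$t\le\frac{g(z^+)}{g(z^k)}\le t+C\delta_k,\qquad\Phi(z^+)-\Phi(z^k)\le\rho\ln(t+C\delta_k)-N\ln t. \tag{10}$$

Section 5 of [11] works with $1-\tau_k=\Theta(\delta_k)$ in place of (S3). Theorem 5.1 covers that choice too, and (10) then bounds the change in potential by $(\rho-N)\ln\delta_k+\mathcal O(1)$, which tends to $-\infty$.

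That choice, however, refers to the unknown set $J$. We close with a rule that uses only computed quantities and satisfies (S3) itself. It is not needed for Theorem 5.1.

**Step-size rule.** Start with $t_0=1$. At iteration $k$, *accept* the trial step $(1-t_k)\alpha^k_{\max}$ if $t_k<1$, $\alpha^k_{\max}<\infty$, and the step satisfies (S1) and (S2).

* If it is accepted, take it as $\alpha_k$ and set $t_{k+1}=t_k\,g(z^{k+1})/g(z^k)$.
* If it is rejected, take $\alpha_k=1/5$ and set $t_{k+1}=1/(k+1)$.

**Proposition 5.1** *If $\rho\ge4n+2$, then from any $z^0\in\mathcal F^0$ this rule satisfies (S1), (S2) and (S3).*

**Proof:** By Lemma 3.1, (S1) and (S2) hold at every iteration, so (A) holds. Put $m_k=t_k+C\delta_k$, with $C$ from Lemma 5.1. Call $k$ *good* if $m_k\le1/2$ and $m_k^2\le t_k$.

Let $k$ be large and good. Since $\|u\|\le1$, we have $\alpha^k_{\max}\ge1$, and the trial step is at least $1/2$. By (10), it changes $\Phi$ by at most $(\rho-2N)\ln m_k\le-2\ln2$. So it is accepted. Then (9) and (10) give

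$$t_k^2\le t_{k+1}\le m_kt_k,\qquad\delta_{k+1}\le m_k\delta_k.$$

Hence $m_{k+1}\le m_k^2\le1/2$ and $m_{k+1}^2\le m_k^4\le t_k^2\le t_{k+1}$. Thus $k+1$ is good, and by induction all later trial steps are accepted.

Suppose next that $k$ is large and the trial at iteration $k-1$ was rejected. Then $t_k=1/k$, while $C\delta_k\le1/k$ by Lemma 4.3. So $m_k\le2/k$, and $k$ is good provided $k\ge4$.

There are therefore only finitely many rejections. After the last one, $(1-\tau_k)/g(z^k)=t_k/g(z^k)$ is a positive constant. The finitely many earlier ratios are positive, so (S3) holds. □

## 6 Conclusion

We have reproved the quadratic convergence theorem of [11] under its original hypotheses. Degeneracy requires no separate treatment, because the only fact used about the constraints near the limit is that the projection of $L$ onto the vanishing coordinates has a linear right inverse. Among runs with step sizes bounded away from zero and gap tending to zero, the proof also determines exactly which ones converge Q-quadratically.

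As in [11], the local constants depend on the run, and the analysis does not say which face of the optimal set is selected. Inequality (8) reflects the repulsion from the center of any face of positive dimension. This agrees with the experiments reported in [11], where the limit was nearly always a vertex. We have not proved that this happens for almost every starting point.
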